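# A Short Proof of the Regret Bound for Online Convex Optimization in Robust Control of Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonhoff, Dall'Anese and Müller designed an online gradient controller for controllable linear systems with compact convex constraints, bounded disturbances and bounded measurement noise. They showed that it respects the constraints, and that its dynamic regret against the optimal steady states is at most linear in their path length and in the accumulated noise. The result needs smooth, strongly convex costs, a feasible initialization and strictly feasible steady states. We give a short, self-contained proof for the same controller. The original proof rests on a worst-case lower bound for the progress made in every time window. We replace that bound by the observation that a step is shortened only when the predicted trajectory is far from steady state. An example shows that strict feasibility cannot in general be replaced by a relative-interior condition.

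## I. Introduction

Online convex optimization (OCO) deals with decisions that must be made before their cost is known [1]. When the decisions are the inputs of a dynamical system, a natural goal is to follow the steady state that is best for the current cost. Performance is then measured by *dynamic regret*, the accumulated cost of the closed loop minus that of these steady states. One seeks bounds that are linear in the *path length*, the total distance travelled by the best steady state.

State and input constraints make such bounds harder to prove, since they can block the step that the optimizer asks for. Nonhoff and Müller [2] treated undisturbed linear systems, assuming that any two admissible states can be joined within a fixed time without violating the constraints. Li, Das and Li [3] studied constrained disturbance rejection. Controllers that combine OCO with a reference governor appear in [4] for nonlinear systems and in [5] for disturbed linear systems. In the neighbouring field of feedback optimization, state constraints are usually imposed only at steady state; see, e.g., [6].

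This paper concerns the main theorem of Nonhoff, Dall'Anese and Müller [7, Theorem 1], which allows constraints, disturbances and measurement noise together. Their controller keeps a plan for the next $\mu$ steps. At each time it computes a correction and applies the largest feasible fraction $\beta_t\in[0,1]$ of it. The difficulty is that $\beta_t$ may vanish. In [7] it is overcome by proving that $\prod_{k=0}^{\mu}(1-\beta_{t+k})\le b<1$ for all $t\ge1$ and all admissible disturbances. This takes a $\mu$-step expansion of the closed loop, a candidate plan and a nested case distinction. The regret bound then needs an inequality for products, estimates of weighted double sums, and a comparison of each prediction with the state reached $\mu$ steps later. We know of no other proof. The analysis in [5] is shorter, but it concerns a different controller, built on a contractive set that keeps every step fraction away from zero.

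We show that no uniform progress bound is needed. Our proof has three steps.

1. The optimization error *weighted by $\beta_t$* is bounded by a telescoping sum, however small $\beta_t$ is.
2. The deviation of the plan from steady state obeys a stable linear recursion driven by this weighted error, the noise and the motion of the optimum.
3. If $\beta_t<1$, the plan lies on the boundary of the feasible set, so its deviation is at least a fixed $\delta>0$. Step 2 therefore bounds the number of such times, and the weights can be removed.

We use no result of [7]. Our hypotheses are those of [7], with strict feasibility of the steady states stated explicitly as Assumption 4. This assumption is implied by the margin used in the original proof. Section V compares it with the relative-interior condition by which [7] expresses strict feasibility.

Several ingredients are known. The feasibility proof is the shifting argument of Chisci, Rossiter and Zappa [8], which is also used in [7], and recursion (7) below appears in [7]. Summing a gradient contraction against the path length is standard [9]. Splitting the regret into a steady-state error and the state of a stable linear system follows [5]. The order of the three steps resembles the classical convergence argument for command governors with a constant reference [10], [11]. There, a decreasing cost makes the command increments vanish, the state approaches an equilibrium, and strict feasibility lets the command move. Our contribution is a summed, quantitative version of this reasoning for the controller of [7].

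Sections II and III recall the problem and the controller. Section IV states the results, Section V examines strict feasibility, and Section VI concludes. The proofs are in the Appendix.

*Notation:* Norms are Euclidean or induced by the Euclidean norm, and $(a,b)$ is a stacked vector. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference, so $a\in\mathcal A\ominus\mathcal B$ means $\{a\}\oplus\mathcal B\subseteq\mathcal A$. The projection onto a compact convex set $\mathcal A$ is $\Pi_{\mathcal A}$. For an input sequence $\mathbf u=(\nu_0,\dots,\nu_{\mu-1})$ we put $T_1\mathbf u=\nu_0$ and $\sigma\mathbf u=(\nu_1,\dots,\nu_{\mu-1})$. The sequence of $\mu$ copies of $u$ is $\mathbf 1\otimes u$.

## II. Setting

The system and its measurement are

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad \tilde x_t=x_t+v_t,\qquad t\ge0, \tag{1}
$$

and the constraints are $x_t\in\mathcal X\subseteq\mathbb R^n$ and $u_t\in\mathcal U\subseteq\mathbb R^m$. At time $t$ the controller sees $\tilde x_t$ and chooses $u_t$. Only then does it learn the cost function $L_t$ on $\mathcal Z:=\mathcal X\times\mathcal U$.

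**Assumption 1.** For all $t$, $w_t\in\mathcal W$ and $v_t\in\mathcal V$, where $\mathcal W$ and $\mathcal V$ are compact convex neighbourhoods of the origin.

**Assumption 2.** The sets $\mathcal X$ and $\mathcal U$ are compact convex neighbourhoods of the origin, and $(A,B)$ is controllable.

Fix $K$ such that $A_K:=A+BK$ is Schur stable. Define $\bar K(x,u):=(x,u+Kx)$, $\mathcal Z_K:=\bar K^{-1}\mathcal Z$ and $L_{K,t}:=L_t\circ\bar K$.

**Assumption 3.** There are $G,\alpha_K,l_K>0$ such that every $L_t$ is $G$-Lipschitz on $\mathcal Z$, and every $L_{K,t}$ is $\alpha_K$-strongly convex with $l_K$-Lipschitz gradient on $\mathcal Z_K$.

## III. Algorithm

We restate the controller of [7] in lighter notation. By (1), the measured state obeys

$$
\tilde x_t=A\tilde x_{t-1}+Bu_{t-1}+\bar w_t,\qquad \bar w_t:=w_{t-1}+v_t-Av_{t-1}, \tag{2}
$$

where $\bar w_t\in\bar{\mathcal W}:=\mathcal W\oplus\mathcal V\oplus(-A\mathcal V)$. The effect of $k$ such disturbances lies in

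$$
\mathcal F_k:=\bigoplus_{j=0}^{k-1}A_K^j\bar{\mathcal W},\qquad \mathcal F_0:=\{0\}.
$$

These sets are compact and convex, contain $0$, and increase with $k$.

**Definition 1.** A nonempty set $\mathcal P$ is *robust positively invariant* (RPI) if $A_K\mathcal P\oplus\bar{\mathcal W}\subseteq\mathcal P$.

Fix an RPI set $\mathcal P\subseteq\mathcal X$. The robustly feasible steady states are

$$
\mathcal S:=\{(x,u):\ x=A_Kx+Bu,\ \ x\in\mathcal X\ominus\mathcal P,\ \ u+Kx\in\mathcal U\ominus K\mathcal P\}.
$$

Passing to the closure of $\mathcal P$ preserves invariance and leaves $\mathcal S$ unchanged, so we take $\mathcal P$ closed. Then $0\in\mathcal P$, because $A_K\mathcal P\subseteq\mathcal P$ and $A_K^k\to0$. Induction gives $\mathcal F_k\subseteq\mathcal P$ for all $k$, and hence

$$
\mathcal F_k\oplus A_K^k\mathcal F_j=\mathcal F_{k+j}\subseteq\mathcal P\qquad(j,k\ge0). \tag{3}
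$$

The controller optimizes over a set $\bar{\mathcal S}$ of strictly feasible steady states.

**Assumption 4.** The set $\bar{\mathcal S}\subseteq\mathcal S$ is nonempty, compact and convex. Each $(x,u)\in\bar{\mathcal S}$ satisfies $x\in\operatorname{int}(\mathcal X\ominus\mathcal F_\mu)$ and $u+Kx\in\operatorname{int}(\mathcal U\ominus K\mathcal F_\mu)$.

Here $\mu$ is the prediction horizon. The proof in [7, Appendix B] starts from these two conditions with the larger set $\mathcal P$ in place of $\mathcal F_\mu$. The optimal steady state at time $t$ is

$$
\zeta_t=(\theta_t,\eta_t):=\arg\min_{z\in\bar{\mathcal S}}L_{K,t}(z).
$$

A *plan* is a pair $(x,\mathbf u)\in\mathbb R^n\times\mathbb R^{\mu m}$ with $\mathbf u=(\nu_0,\dots,\nu_{\mu-1})$. Its states are $\chi_0=x$ and $\chi_{k+1}=A_K\chi_k+B\nu_k$. Its terminal state is thus $\chi_\mu=A_K^\mu x+S_c\mathbf u$, where $S_c:=[A_K^{\mu-1}B\ \cdots\ A_KB\ \ B]$. Let $\mathcal C$ be the closed set of plans that satisfy

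$$
\chi_k\in\mathcal X\ominus\mathcal F_k\qquad(1\le k\le\mu), \tag{4}
$$

$$
\nu_k+K\chi_k\in\mathcal U\ominus K\mathcal F_k\qquad(0\le k\le\mu-1). \tag{5}
$$

In [7], the condition $(x,\mathbf u)\in\mathcal C$ is written $\mathbf u\in\mathcal Z_U^\mu(x)$.

Let $\mu^*$ be the smallest horizon for which $S_c$ has rank $n$. The parameters are required to satisfy

$$
\mu\ge\mu^*,\qquad c_g\ge\|S_c^\dagger\|,\qquad 0<\gamma\le\frac{2}{\alpha_K+l_K}, \tag{6}
$$

where $S_c^\dagger:=S_c^\top(S_cS_c^\top)^{-1}$.

**Algorithm 1** (from [7]). At $t=0$, choose a steady state $s_0=(x_0^s,u_0^s)$, set

$$
\mathbf u_0=\mathbf 1\otimes u_0^s+S_c^\dagger A_K^\mu(x_0^s-\tilde x_0),
$$

and apply $u_0=T_1\mathbf u_0+K\tilde x_0$. At each $t\ge1$, carry out the following steps.

- **[S1]** Shift and predict: $\mathbf u_t^c=(\sigma\mathbf u_{t-1},u_{t-1}^s)$, $\ \hat x_t=A_K^\mu\tilde x_t+S_c\mathbf u_t^c$, $\ \hat z_t=(\hat x_t,u_{t-1}^s)$.
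- **[S2]** Take a gradient step: $\hat\zeta_t=(\hat\theta_t,\hat\eta_t)=\Pi_{\bar{\mathcal S}}\big(\hat z_t-\gamma\nabla L_{K,t-1}(\hat z_t)\big)$.
- **[S3]** Choose any $g_t$ with $S_cg_t=\hat\theta_t-\hat x_t$ and $\|g_t\|\le c_g\|\hat\theta_t-\hat x_t\|$.
- **[S4]** Let $\beta_t=\max\{\beta\in[0,1]:(\tilde x_t,\mathbf u_t^c+\beta g_t)\in\mathcal C\}$. Set $\mathbf u_t=\mathbf u_t^c+\beta_tg_t$ and $s_t=(x_t^s,u_t^s)=(1-\beta_t)s_{t-1}+\beta_t\hat\zeta_t$.
- **[S5]** Apply $u_t=T_1\mathbf u_t+K\tilde x_t$.

The pair $s_t$ is the steady state at which the current plan aims. In [7] only $u_t^s$ is stored, since it determines $x_t^s$ linearly.

## IV. Theoretical Results

As in [7], the first plan has to be feasible.

**Assumption 5.** $x_0\in\mathcal X$, $s_0\in\bar{\mathcal S}$ and $(\tilde x_0,\mathbf u_0)\in\mathcal C$.

The first lemma gives feasibility at all later times. It also describes the prediction offset $e_t:=\hat x_t-x_{t-1}^s$, $t\ge1$. We put $e_0:=0$ and $\beta_0:=1$.

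**Lemma 1.** *Under Assumptions 1–5 and (6), Algorithm 1 is well defined, and $s_t\in\bar{\mathcal S}$, $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t\ge0$. For $t\ge1$ we have $\hat z_t\in\mathcal Z_K$ and*

$$
e_t=(1-\beta_{t-1})A_Ke_{t-1}+A_K^\mu\bar w_t. \tag{7}
$$

See Appendix A for the proof. Next, define the linear map $E(x,u):=(x,\mathbf 1\otimes u)$. For a steady state $s$, the plan $Es$ simply rests at $s$. We measure how far the current plan is from rest by

$$
\Delta_t:=(\tilde x_t,\mathbf u_t)-Es_t.
$$

**Lemma 2.** *Under Assumptions 1–5 and (6), there is $\delta>0$, depending only on $\mathcal C$ and $\bar{\mathcal S}$, such that $\beta_t<1$ implies $\|\Delta_t\|\ge\delta$.*

This lemma, proved in Appendix B, takes the place of the progress bound [7, Lemma 2]. The dynamic regret is

$$
\mathcal R_T:=\sum_{t=0}^T\big(L_t(x_t,u_t)-L_t(\theta_t,\eta_t+K\theta_t)\big).
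$$

**Theorem 1** ([7, Theorem 1]). *Under Assumptions 1–5 and (6), steps [S3] and [S4] are solvable for all $t\ge1$, and $x_t\in\mathcal X$, $u_t\in\mathcal U$ for all $t\ge0$. There are $c_0,c_\zeta,c_w,c_v>0$ such that, for every $T\ge1$,*

$$
\mathcal R_T\le c_0+c_\zeta\sum_{t=1}^T\|\zeta_t-\zeta_{t-1}\|+c_w\sum_{t=0}^{T-1}\|w_t\|+c_v\sum_{t=0}^T\|v_t\|.
$$

*The constants depend only on $A,B,K$, the sets in Assumptions 1, 2 and 4, and the numbers $G,\alpha_K,\gamma,\mu,c_g$.*

*Sketch of proof:* Let $a_t:=\|s_t-\zeta_t\|$. Up to measurement noise and a constant factor, the regret at time $t$ is at most $a_t+\|\Delta_t\|$. Part I bounds $\sum\beta_ta_{t-1}$ by telescoping. Part II deduces a bound on $\sum\|\Delta_t\|$ from stability. Part III uses Lemma 2 to bound the remaining sum $\sum(1-\beta_t)a_{t-1}$ by a multiple of $\sum\|\Delta_t\|$. The complete proof is in Appendix C.

**Remark 1.** By Lemma 2, at most $\delta^{-1}\sum_{t=1}^T\|\Delta_t\|$ of the first $T$ steps are shortened. By (10) below, this number obeys a bound of the same form as $\mathcal R_T$. The argument does not exclude that disturbances block the controller for a long time, and it does not recover [7, Lemma 2]. It need not, because such disturbances are already counted on the right-hand side of Theorem 1.

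## V. Case Study: Degenerate Constraints

This section is not needed for the proof of Theorem 1. In [7], the steady states are required to satisfy the constraints strictly. This is formalized by taking $\bar{\mathcal S}$ compact and convex with

$$
0\in\operatorname{rel\,int}\bar{\mathcal S},\qquad \bar{\mathcal S}\subseteq\operatorname{rel\,int}\mathcal S. \tag{$*$}
$$

The margin mentioned after Assumption 4 is then read off from $(*)$. The next statement shows that $(*)$ gives Assumption 4 except when the disturbances alone can drive the stabilized system from the origin to a constraint boundary within $\mu$ steps.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\bar{\mathcal S}$ be a compact convex set satisfying $(*)$. Then Assumption 4 holds if and only if $\mathcal F_\mu\subseteq\operatorname{int}\mathcal X$ and $K\mathcal F_\mu\subseteq\operatorname{int}\mathcal U$. These inclusions hold whenever $A_K$ is invertible.*

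The proof is in Appendix D. In the exceptional case the regret bound can fail, so no proof can rely on $(*)$ alone. Take

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=0,\qquad \mu=3,\qquad c_g=\gamma=1 .
$$

Let $\mathcal W=\mathcal V$ be a disc centred at $0$, small enough that $\mathcal P:=\mathcal F_2$ lies in the unit disc. This set is symmetric, and it is RPI since $A^2=0$. With $h:=\max_{p\in\mathcal P}|p_1-p_2|>0$, put

$$
\mathcal X=\{\xi\in\mathbb R^2:|\xi_1-\xi_2|\le h,\ |\xi_2|\le3\},\qquad \mathcal U=[-2,2].
$$

Then $\mathcal X\ominus\mathcal F_2$ lies in the diagonal, $\mathcal S=\{(u,u,u):|u|\le2\}$, and $\bar{\mathcal S}=\frac12\mathcal S$ satisfies $(*)$.

Let $L_t(z)=\frac12\|z-(1,1,1)\|^2$, $x_0=0$, $s_0=0$ and $w_t=v_t=0$. Assumptions 1–3 and 5 and condition (6) hold. As long as the plan and the steady state are zero, we get $\hat\zeta_t=\zeta_t=(1,1,1)$ and $g_t=(0,1,1)$. The plan $(0,\beta g_t)$ has $\chi_2=(0,\beta)$, which violates (4) unless $\beta=0$. So the closed loop never moves, and $\mathcal R_T=\frac32(T+1)$ although the path length and the noise vanish.

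## VI. Conclusion

Under strict feasibility, the theorem of [7] follows from recursive feasibility, one telescoping sum, two stable linear recursions, and the fact that a shortened step ends on the boundary of the feasible set. The last fact does not depend on linear dynamics. It would be interesting to know whether the same argument shortens the analysis of nonlinear schemes such as [4].

## Appendix

### A. Proof of Lemma 1

We show by induction that the algorithm is defined up to time $t$ and that

$$
(\tilde x_t,\mathbf u_t)\in\mathcal C,\qquad s_t\in\bar{\mathcal S},\qquad e_t\in A_K^\mu\mathcal F_t,\qquad A_K^\mu\tilde x_t+S_c\mathbf u_t=x_t^s+(1-\beta_t)e_t .
$$

For $t=0$ this follows from Assumption 5, the choice of $\mathbf u_0$, and the steady-state identity $A_K^\mu x_0^s+S_c(\mathbf 1\otimes u_0^s)=x_0^s$.

Assume the claim at time $t$. Let $\chi_k,\nu_k$ be the states and inputs of $(\tilde x_t,\mathbf u_t)$, continued for one more step with $\nu_\mu:=u_t^s$. Since $s_t$ is a steady state and $\mathcal F_t$ is convex and contains $0$,

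$$
\chi_k-x_t^s=(1-\beta_t)A_K^{k-\mu}e_t\in A_K^k\mathcal F_t\qquad(k=\mu,\mu+1).
$$

By (3), $\{\chi_k\}\oplus\mathcal F_k\subseteq\{x_t^s\}\oplus\mathcal P$ for these $k$. As $s_t\in\mathcal S$, condition (4) therefore also holds for $k=\mu+1$, and (5) also holds for $k=\mu$.

By (2), the shifted plan $(\tilde x_{t+1},\mathbf u_{t+1}^c)$ has inputs $\nu'_k=\nu_{k+1}$ and states $\chi'_k=\chi_{k+1}+A_K^k\bar w_{t+1}$. Hence

$$
\{\chi_k'\}\oplus\mathcal F_k\subseteq\{\chi_{k+1}\}\oplus\mathcal F_{k+1}\qquad(0\le k\le\mu).
$$

Each of its constraints at index $k$ thus follows from the old one at index $k+1$, so the shifted plan lies in $\mathcal C$. Since $\hat x_{t+1}=\chi'_\mu$, we also get

$$
e_{t+1}=(1-\beta_t)A_Ke_t+A_K^\mu\bar w_{t+1}\in A_K^\mu\mathcal F_{t+1}\subseteq\mathcal P .
$$

This proves (7), and shows that $\hat z_{t+1}=s_t+(e_{t+1},0)\in\mathcal Z_K$.

Consequently [S2] is defined at time $t+1$. Step [S3] has the solution $S_c^\dagger(\hat\theta_{t+1}-\hat x_{t+1})$. For any solution of [S3], step [S4] maximizes over a compact set containing $\beta=0$. The new plan lies in $\mathcal C$ by construction, and $s_{t+1}\in\bar{\mathcal S}$ by convexity. The new terminal state is

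$$
(1-\beta_{t+1})\hat x_{t+1}+\beta_{t+1}\hat\theta_{t+1}=x_{t+1}^s+(1-\beta_{t+1})e_{t+1},
$$

which completes the induction.

Finally, (5) with $k=0$ says that $u_t\in\mathcal U$. We have $x_{t+1}=\chi_1+w_t-Av_t$ with $w_t-Av_t\in\mathcal F_1$, so (4) with $k=1$ gives $x_{t+1}\in\mathcal X$. ∎

### B. Proof of Lemma 2

For $s=(x,u)\in\bar{\mathcal S}$, the plan $Es$ has $\chi_k=x$ and $\nu_k=u$ for all $k$. By Assumption 4 and $\mathcal F_k\subseteq\mathcal F_\mu$, each left-hand side in (4) and (5) lies in the interior of its constraint set. These left-hand sides depend continuously on the plan, so $E\bar{\mathcal S}\subseteq\operatorname{int}\mathcal C$. By compactness, there is $\delta>0$ such that every plan at distance less than $\delta$ from $E\bar{\mathcal S}$ lies in $\operatorname{int}\mathcal C$.

If $\beta_t<1$, then $(\tilde x_t,\mathbf u_t)\notin\operatorname{int}\mathcal C$, since otherwise a larger $\beta$ would be feasible in [S4]. As $s_t\in\bar{\mathcal S}$, this gives $\|\Delta_t\|\ge\delta$. ∎

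### C. Proof of Theorem 1

We use two textbook facts, proved here for completeness.

**Lemma 3.** *(i) Let $M$ be Schur stable, and let $y_t=\lambda_tMy_{t-1}+f_t$ with $\lambda_t\in[0,1]$. Then, with $c_M:=\sum_{k\ge0}\|M^k\|<\infty$,*

$$
\sum_{t=0}^T\|y_t\|\le c_M\Big(\|y_0\|+\sum_{t=1}^T\|f_t\|\Big).
$$

*(ii) Under Assumptions 1–5 and (6), $\|\hat\zeta_t-\zeta_{t-1}\|\le\kappa\|\hat z_t-\zeta_{t-1}\|$ for all $t\ge1$, where $\kappa:=1-\gamma\alpha_K\in[0,1)$.*

*Proof.* (i) Sum the inequality $\|y_t\|\le\|M^t\|\|y_0\|+\sum_{j=1}^t\|M^{t-j}\|\|f_j\|$ over $t$.

(ii) Put $\Phi(z):=z-\gamma\nabla L_{K,t-1}(z)$. If $L_{K,t-1}$ is $C^2$, the Jacobian of $\Phi$ is symmetric with eigenvalues in $[1-\gamma l_K,1-\gamma\alpha_K]\subseteq[-\kappa,\kappa]$. So $\Phi$ is $\kappa$-Lipschitz on the convex set $\mathcal Z_K$. In general, the same bound follows on $\operatorname{int}\mathcal Z_K$ by mollification, and on $\mathcal Z_K$ by continuity. Now $\hat z_t,\zeta_{t-1}\in\mathcal Z_K$, the projection is nonexpansive, and $\zeta_{t-1}=\Pi_{\bar{\mathcal S}}(\Phi(\zeta_{t-1}))$ by optimality. ∎

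*Proof of Theorem 1.* Lemma 1 gives solvability and constraint satisfaction. Below, sums without limits run over $t=1,\dots,T$, and $\lesssim$ hides a factor that depends only on the data listed in the theorem. Let $d$ be the diameter of $\bar{\mathcal S}$, so that $a_t=\|s_t-\zeta_t\|\le d$. Put

$$
D_T:=1+\sum\big(\|\zeta_t-\zeta_{t-1}\|+\|\bar w_t\|\big),\qquad
\varepsilon_t:=\|e_t\|+\|\zeta_t-\zeta_{t-1}\|+\|\bar w_t\|.
$$

Lemma 3(i), applied to (7), gives $\sum\varepsilon_t\lesssim D_T$.

*Part I: the weighted error.* Since $\hat z_t=s_{t-1}+(e_t,0)$, we have $\|\hat z_t-\zeta_{t-1}\|\le a_{t-1}+\|e_t\|$. The update of $s_t$ and Lemma 3(ii) then yield

$$
\begin{aligned}
a_t&\le(1-\beta_t)a_{t-1}+\beta_t\kappa\,(a_{t-1}+\|e_t\|)+\|\zeta_t-\zeta_{t-1}\|\\
&\le a_{t-1}-(1-\kappa)\beta_ta_{t-1}+\varepsilon_t .
\end{aligned} \tag{8}
$$

Summing over $t$ and using $a_0\le d$, we obtain

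$$
\sum\beta_ta_{t-1}\le\frac{d+\sum\varepsilon_t}{1-\kappa}\lesssim D_T. \tag{9}
$$

*Part II: the deviation from rest.* Define a linear map on plans by

$$
M(x,\mathbf u):=\big(A_Kx+BT_1\mathbf u,\ (\sigma\mathbf u,0)\big).
$$

It is block triangular, and its diagonal blocks are $A_K$ and a nilpotent shift. Hence $M$ is Schur stable. Since $s_{t-1}$ is a steady state, (2), [S1] and [S5] give $(\tilde x_t,\mathbf u_t^c)-Es_{t-1}=M\Delta_{t-1}+(\bar w_t,0)$. Adding the update [S4], we get

$$
\Delta_t=M\Delta_{t-1}+(\bar w_t,0)+\beta_t\big[(0,g_t)-E(\hat\zeta_t-s_{t-1})\big].
$$

The points $s_{t-1}$, $\hat z_t$ and $\hat\zeta_t$ all lie within $a_{t-1}+\varepsilon_t$ of $\zeta_{t-1}$, and $\|g_t\|\le c_g\|\hat\zeta_t-\hat z_t\|$ by [S3]. So the bracket has norm at most $2(c_g+\|E\|)(a_{t-1}+\varepsilon_t)$. Also $\|\Delta_0\|\lesssim1$, because $\Delta_0$ is a fixed linear function of $\tilde x_0-x_0^s$, with $\tilde x_0\in\mathcal X\oplus\mathcal V$ and $x_0^s\in\mathcal X$. By Lemma 3(i) and (9),

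$$
\sum_{t=0}^T\|\Delta_t\|\lesssim1+\sum(\beta_ta_{t-1}+\varepsilon_t)\lesssim D_T. \tag{10}
$$

*Part III: removing the weights.* Lemma 2 gives $1-\beta_t\le\|\Delta_t\|/\delta$. Together with (8), this implies

$$
a_t\le a_{t-1}+\varepsilon_t\le\beta_ta_{t-1}+\frac d\delta\|\Delta_t\|+\varepsilon_t .
$$

Hence $\sum_{t=0}^Ta_t\lesssim D_T$ by (9) and (10).

It remains to pass to the costs. We have $(x_t,u_t)=\bar K(\tilde x_t,T_1\mathbf u_t)-(v_t,0)$, and $(\tilde x_t,T_1\mathbf u_t)-s_t$ is a subvector of $\Delta_t$. Both $(x_t,u_t)$ and $\bar K\zeta_t$ lie in $\mathcal Z$, where $L_t$ is $G$-Lipschitz. Therefore

$$
\mathcal R_T\le G\sum_{t=0}^T\Big(\|\bar K\|\big(\|\Delta_t\|+a_t\big)+\|v_t\|\Big)\lesssim D_T+\sum_{t=0}^T\|v_t\| .
$$

The theorem follows, since $\sum\|\bar w_t\|\le\sum_{t=0}^{T-1}\|w_t\|+(1+\|A\|)\sum_{t=0}^T\|v_t\|$. ∎

### D. Proof of Proposition 1

The set $\mathcal Y:=(\mathcal X\ominus\mathcal F_\mu)\times(\mathcal U\ominus K\mathcal F_\mu)$ is convex and contains $\bar K\mathcal S$ by (3). Assumption 4 asks that $\bar K\bar{\mathcal S}\subseteq\operatorname{int}\mathcal Y$. Since $\mathcal F_\mu$ is compact, the two stated inclusions mean that $0\in\operatorname{int}\mathcal Y$. They are necessary because $0\in\bar{\mathcal S}$.

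Conversely, let $0\in\operatorname{int}\mathcal Y$ and $s\in\bar{\mathcal S}$. By $(*)$, there is $\lambda>1$ with $\lambda s\in\mathcal S$. Then $\bar Ks\in\lambda^{-1}\mathcal Y\subseteq\operatorname{int}\mathcal Y$.

If $A_K$ is invertible, then $A_K^\mu\bar{\mathcal W}$ is a neighbourhood of $0$, so it contains $\epsilon\mathcal F_\mu$ for some $\epsilon>0$. Thus $(1+\epsilon)\mathcal F_\mu\subseteq\mathcal F_{\mu+1}\subseteq\mathcal P$. Since $0\in\mathcal S$, we have $\mathcal P\subseteq\mathcal X$ and $K\mathcal P\subseteq\mathcal U$. By Assumption 2, $\mathcal F_\mu\subseteq(1+\epsilon)^{-1}\mathcal X\subseteq\operatorname{int}\mathcal X$, and likewise $K\mathcal F_\mu\subseteq\operatorname{int}\mathcal U$. ∎
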